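# The Hybrid HS–DY Conjugate Gradient Method Beats Both of Its Parents under Variable Preconditioning on Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unrestarted conjugate gradient methods with exact line search on strictly convex quadratics. The preconditioner may change at every iteration, within relative distance $\eta\le 1/4$ of a multiple of a fixed preconditioner that gives condition number $\kappa$. We count the iterations needed to gain one digit, in the worst case over all dimensions. If $\eta\le c/\sqrt\kappa$, the Dai–Yuan method (standard preconditioned CG), the Hestenes–Stiefel method (flexible CG) and their hybrid all need $O(\sqrt\kappa)$ iterations. If $\eta\ge C\log\kappa/\sqrt\kappa$, the first needs $\exp(\Omega(\eta\sqrt\kappa))$ iterations and the second needs $\Theta(\kappa)$, like steepest descent. The hybrid needs only $\Theta(\eta\kappa)$, provided that also $\eta\le c\kappa^{-1/4}$. It achieves this through a self-adjusting property, without knowing $\eta$ or $\kappa$.

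## 1. Introduction

We are concerned with the problem

$$\min\Big\{f(x)=\tfrac12(x-x^*)^TA(x-x^*)\ \Big|\ x\in\mathbb R^n\Big\},\tag{1}$$

where $A$ is symmetric positive definite. Write $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and let $z_k$ be the result of applying a preconditioner to $g_k$. A preconditioned conjugate gradient method with exact line search is given by

$$x_{k+1}=x_k-\frac{g_k^Td_k}{d_k^TAd_k}\,d_k,\qquad d_0=-z_0,\qquad d_k=-z_k+\beta_kd_{k-1}.\tag{2}$$

The Dai–Yuan (DY) [1] and Hestenes–Stiefel (HS) [2] parameters are

$$\beta_k^{\rm DY}=\frac{g_k^Tz_k}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{\rm HS}=\frac{y_{k-1}^Tz_k}{d_{k-1}^Ty_{k-1}}.\tag{3}$$

In (2), the first gives standard preconditioned CG and the second gives the two-term method known as flexible CG. Dai and Yuan [3] introduced the hybrid

$$\beta_k^{\rm HSDY}=\max\{0,\min\{\beta_k^{\rm DY},\beta_k^{\rm HS}\}\}.\tag{4}$$

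The three methods coincide when the preconditioner is fixed.

Qiu, Cui, Xue and Yu [4] combined (4) with a preconditioner that changes at every iteration, namely $z_k=g_k/\delta_k$ with a spectral parameter $\delta_k$. Following Dai [5], they derived a self-adjusting property from a recursion for $\|d_k\|^2/(g_k^Td_k)^2$. Their modified secant term vanishes on (1), and a scalar $\delta_k$ changes only the length of $d_k$. It is therefore natural to ask what hybridization achieves when the preconditioner really changes, as it does when it is applied by an inner iteration. We measure the change modulo the spectral parameter.

**Assumption 1.** There are a symmetric positive definite matrix $M$ with $\operatorname{cond}(M^{-1/2}AM^{-1/2})\le\kappa$, where $\kappa\ge2$, a number $0\le\eta\le1/4$, and scalars $\delta_k>0$ such that

$$\|\delta_kz_k-M^{-1}g_k\|_M\le\eta\|M^{-1}g_k\|_M\quad\text{for all }k.\tag{5}$$

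This holds if $z_k=M_k^{-1}g_k$ with $(1-\eta)M^{-1}\preceq\delta_kM_k^{-1}\preceq(1+\eta)M^{-1}$. Conversely, every $z_k$ satisfying (5) arises in this way, since for $M=I$ any error vector is the image of $g_k$ under a multiple of a reflection. Spectral scaling is the case $\eta=0$.

Variable preconditioning was studied by Axelsson and Vassilevski [6], Golub and Ye [7] and Notay [8]. They obtained linear convergence from local orthogonality, and perturbation results for sufficiently small changes. Knyazev and Lashuk [9] proved that CG can be as slow as steepest descent if one only knows a bound on the condition number produced by each $M_k$. Their preconditioners need not be close to one another. Experiments in [10] show standard CG stalling where flexible CG converges. Related results cover inexact Chebyshev iteration [11], accelerated gradient methods with relative errors of order $\kappa^{-1/2}$ [12], and flexible GMRES [13]. To our knowledge, the variation at which (2) loses its $\sqrt\kappa$ rate, and the behavior beyond that point, have not been determined.

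Let $T(\varepsilon)$ be the supremum of the first $k$ with $f(x_k)\le\varepsilon f(x_0)$, taken over all dimensions, problems, starting points and sequences $z_k$ satisfying Assumption 1. Put $T=T(1/100)$, which corresponds to one digit in the $A$-norm of the error. We prove the following bounds, where $c$ and $C$ are absolute constants.

| | $\eta\le c/\sqrt\kappa$ | $\eta\ge C\log\kappa/\sqrt\kappa$ |
|---|---|---|
| $T_{\rm DY}$ | $O(\sqrt\kappa)$ | at least $\exp(\eta\sqrt\kappa/100)$ |
| $T_{\rm HS}$ | $O(\sqrt\kappa)$ | $\Theta(\kappa)$ |
| $T_{\rm HSDY}$ | $O(\sqrt\kappa)$ | $\Theta(\eta\kappa)$, if also $\eta\le c\kappa^{-1/4}$ |

For example, when $\eta=\kappa^{-1/3}$ and $\kappa$ is large, the three counts are $\exp(\Omega(\kappa^{1/6}))$, $\Theta(\kappa)$ and $\Theta(\kappa^{2/3})$. Thus flexible CG can lose all its acceleration under a variation that tends to zero as $\kappa$ grows, and the truncation (4) provably reduces the loss.

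We analyze the hybrid together with a damped variant.

**Algorithm 1** (hybrid method with variable preconditioning).

*Data.* A point $x_0$ and a damping parameter $\mu\in[0,1)$. Set $k:=0$.

*Step 1.* Stop if $g_k=0$. Otherwise compute $z_k$.

*Step 2.* Form $d_k$ by (2), using $\beta_k=\max\{0,\min\{(1-\mu)\beta_k^{\rm DY},\beta_k^{\rm HS}\}\}$ if $k\ge1$.

*Step 3.* Compute $x_{k+1}$ by (2), increase $k$ by one and return to Step 1.

The HSDY method is the case $\mu=0$.

Section 2 proves the self-adjusting property, and Section 3 derives the upper bounds from it. Section 4 constructs the worst-case examples, and Section 5 concludes. Unsubscripted $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. Arithmetic is exact throughout.

## 2. Self-Adjusting Property

After a change of variables and a scaling of $f$, we may suppose that $M=I$, $x^*=0$ and $\kappa^{-1}I\preceq A\preceq I$. By (5), the angle between $z_k$ and $g_k$ is acute and has sine at most $\eta$. Hence

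$$u_k:=\frac{z_k}{g_k^Tz_k}=\frac{g_k}{\|g_k\|^2}+v_k,\qquad v_k\perp g_k,\qquad\|v_k\|\le\frac{2\eta}{\|g_k\|}.\tag{6}$$

Put $p_k=d_k/(g_k^Tz_k)$, $\lambda_k=\beta_k/\beta_k^{\rm DY}$ and $E_k=x_k^TAx_k=2f(x_k)$, with $p_{-1}=0$ and $\lambda_0=1$. Exact line search gives $g_k^Tp_{k-1}=0$ and $g_k^Tp_k=-1$, and (2) becomes

$$p_k=\lambda_kp_{k-1}-u_k,\qquad x_{k+1}=x_k+t_kp_k,\tag{7}$$

where

$$t_k=\frac1{p_k^TAp_k}=E_k-E_{k+1}=s_k^TAs_k\ge\|y_k\|^2.\tag{8}$$

The DY method has $\lambda_k=1$. The HS method has $\lambda_k=\lambda_k^{\rm HS}:=1-u_k^Tg_{k-1}$. The scalars $\delta_k$ have disappeared.

**Lemma 2.** *For the HS method and for Algorithm 1,*

$$\|g_k\|^2\le2t_k\quad(k\ge0),\qquad 1-\lambda_k^{\rm HS}\le4\eta\frac{\|g_{k-1}\|}{\|g_k\|}\quad(k\ge1).\tag{9}$$

*For the HS method the second bound also holds for $|1-\lambda_k^{\rm HS}|$. For the DY method the first bound holds whenever $\eta(k+1)\le1/10$.*

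*Proof.* We have $u_0^Tg_1=0$. For $k\ge1$, using $y_j=t_jAp_j$,

$$u_k^Tg_{k+1}=\lambda_ky_k^Tp_{k-1}=\lambda_k\frac{t_k}{t_{k-1}}p_k^Ty_{k-1}=\lambda_k\frac{t_k}{t_{k-1}}(\lambda_k-\lambda_k^{\rm HS}).\tag{10}$$

This is zero for HS. It is nonpositive for Algorithm 1, where either $\lambda_k=0$ or $0<\lambda_k\le\lambda_k^{\rm HS}$. By (6),

$$g_k^Tg_{k+1}\le2\eta\|g_k\|\|g_{k+1}\|,$$

and for HS the absolute value obeys the same bound. Therefore $t_k\ge\|y_k\|^2\ge(1-2\eta)\|g_k\|^2$. Inserting (6) into $1-\lambda_{k+1}^{\rm HS}=u_{k+1}^Tg_k$ gives the second bound in (9).

For DY, put $J_k=1+2g_k^Tg_{k+1}/t_k$. By (8), $J_kt_k\ge\|g_k\|^2+\|g_{k+1}\|^2$. Now (10) reads $u_k^Tg_{k+1}/t_k=u_k^Tg_{k-1}/t_{k-1}$. Multiplying by $2\|g_k\|^2$ and using (6), we get $J_k-J_{k-1}\le2\eta(J_k+J_{k-1})$. Likewise $J_0-1\le2\eta J_0$. Thus $J_k\le e^{6\eta(k+1)}$, which is at most $2$ in the stated range. □

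Define

$$r_k=\frac{t_k}{E_k},\qquad a_k=\frac{\sqrt{E_k/\kappa}}{\|g_k\|},\qquad Q_k=\frac{E_k\|p_k\|^2}{\kappa},\qquad I_k=Q_k+\frac{x_k^Tp_k}{\kappa},\tag{11}$$

with $r_{-1}=Q_{-1}=I_{-1}=0$. Both $r_k$ and $a_k$ lie in $(0,1]$. The number $\|p_k\|^2$ is the quantity $\|d_k\|^2/(g_k^Td_k)^2$ of [4, 5]. With a fixed preconditioner $I_k=0$, which is a form of the identity of Hestenes and Stiefel [2] for the Euclidean error.

Since $\|x_k\|^2\le\kappa E_k$, we have $Q_k\le I_k+\sqrt{Q_k}$. In particular,

$$I_k\le36\quad\text{implies}\quad Q_k\le49.\tag{12}$$

**Lemma 3.** *If $0\le\lambda_k\le2$ and $Q_{k-1}\le49$, then $Q_k\le256$ and*

$$a_k^2\le Q_k-Q_{k-1}+C\big(r_{k-1}+|1-\lambda_k|+\eta a_k\big),\tag{13}$$

$$I_k\le\lambda_kI_{k-1}+\lambda_k(\lambda_k-1)(1-r_{k-1})Q_{k-1}+4\eta a_k(1+7\lambda_k).\tag{14}$$

*Proof.* Both $p_{k-1}$ and $v_k$ are orthogonal to $g_k$, so

$$Q_k=a_k^2+\frac{E_k}{\kappa}\|\lambda_kp_{k-1}-v_k\|^2.$$

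Also $E_k\|p_{k-1}\|^2/\kappa=(1-r_{k-1})Q_{k-1}$ and $\sqrt{E_k/\kappa}\,\|v_k\|\le2\eta a_k$. These relations give $Q_k\le256$ and (13).

By (7) and (8), $\kappa I_{k-1}=E_k\|p_{k-1}\|^2+x_k^Tp_{k-1}$. Since $x_k^Tg_k=E_k$, the terms $E_k/\|g_k\|^2$ cancel in $I_k$, leaving

$$\kappa I_k=\lambda_k\kappa I_{k-1}+\lambda_k(\lambda_k-1)E_k\|p_{k-1}\|^2+E_k\|v_k\|^2-2\lambda_kE_kp_{k-1}^Tv_k-x_k^Tv_k.$$

After division by $\kappa$, the last three terms are at most $4\eta^2a_k^2$, $28\eta\lambda_ka_k$ and $2\eta a_k$. This proves (14). □

The two halves of the hybrid have separate roles. The bound $\beta_k\le\beta_k^{\rm HS}$, whenever $\beta_k>0$, gives (10) a favorable sign. The bound $0\le\beta_k\le\beta_k^{\rm DY}$ does the same for the second term of (14).

Fix $0<\varepsilon\le1/100$ and put $\ell=\log(1/\varepsilon)$. If $E_m>\varepsilon E_0$, then $r_k\le\log(E_k/E_{k+1})$ and $r_m\le1$ give

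$$\sum_{k=0}^mr_k\le2\ell.\tag{15}$$

**Theorem 4.** *Let Assumption 1 hold, and run Algorithm 1 with either*

*(a) $\mu=0$, where $\eta\le c\kappa^{-1/4}/\ell$ for a sufficiently small absolute constant $c$; or*

*(b) $\mu=\eta$.*

*Then $I_k\le36$ as long as $E_k>\varepsilon E_0$. Consequently $\|d_k\|^2/(g_k^Td_k)^2\le49\kappa/E_k$ at all these iterations.*

*Proof.* Assume $I_j\le36$ for $j<k$. By (12), Lemma 3 applies for $j\le k$, and (14) gives

$$I_j\le\lambda_jI_{j-1}+32\eta a_j.\tag{16}$$

In case (b), this yields $I_0\le32\eta$ and $I_k\le36(1-\eta)+32\eta\le36$ for $k\ge1$.

In case (a), put $\theta=\eta\kappa^{1/4}$. By (9), $a_j^{-2}\le2\kappa r_j$. Considering $a_j\ge\kappa^{-1/4}$ and $a_j<\kappa^{-1/4}$ separately, we find

$$\eta a_j\le\theta(a_j^2+2r_j).$$

Since $\theta$ is small, (13) implies

$$a_j^2\le2(Q_j-Q_{j-1})+C(r_{j-1}+r_j+1-\lambda_j).$$

Insert these two inequalities into (16). For $\Phi_j=I_j-64\theta Q_j$ we obtain

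$$\Phi_j\le\lambda_j\Phi_{j-1}+C\theta(1-\lambda_j)+C\theta(r_{j-1}+r_j).$$

As $0\le\lambda_j\le1$ and $\Phi_{-1}=0$, induction gives $\Phi_k\le C\theta\big(1+2\sum_{j\le k}r_j\big)$. By (15) and $Q_k\le256$, we conclude that $I_k\lesssim\theta\ell$. This is at most $36$ when $c$ is small. □

## 3. Convergence Rates

The counts below rest on the Cauchy–Schwarz inequality, in the manner of Nemirovski and Yudin's analysis of conjugate gradients [14]. If $E_m>\varepsilon E_0$ and $\|g_k\|^2\le2t_k$ for $k\le m$, then (15) gives

$$(m+1)^2\le S\sum_{k=0}^ma_k^{-2}\le4\kappa\ell S,\qquad S:=\sum_{k=0}^ma_k^2.\tag{17}$$

We shall also use the following consequence of $\|g_{k-1}\|^2\le2t_{k-1}$:

$$\frac{\|g_{k-1}\|}{\|g_k\|}\le a_k\sqrt{2\kappa r_{k-1}E_{k-1}/E_k}.\tag{18}$$

**Theorem 5.** *Under Assumption 1, in either case of Theorem 4, Algorithm 1 satisfies*

$$T(\varepsilon)\lesssim(\sqrt\kappa+\eta\kappa)\log(1/\varepsilon).\tag{19}$$

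*Proof.* Let $E_m>\varepsilon E_0$. If $r_{k-1}\le1/2$, then (9) and (18) give $1-\lambda_k\le\eta+8\eta a_k\sqrt{\kappa r_{k-1}}$. Otherwise $1-\lambda_k\le1\le2r_{k-1}$. By Theorem 4 we may sum (13) over $k\le m$, which gives

$$S\lesssim\ell+\eta(m+1)+\eta\sqrt{\kappa\ell S}.$$

Hence $S\lesssim\ell+\eta(m+1)+\eta^2\kappa\ell$. By (17),

$$(m+1)^2\lesssim\kappa\ell^2+\eta\kappa\ell(m+1)+\eta^2\kappa^2\ell^2,$$

and (19) follows. □

**Theorem 6.** *Under Assumption 1, $T_{\rm HS}\lesssim\kappa$. If $\eta\le c/\sqrt\kappa$ for a sufficiently small absolute constant $c$, then $T_{\rm DY}$, $T_{\rm HS}$ and $T_{\rm HSDY}$ are all $O(\sqrt\kappa)$.*

*Proof.* For HS, (9) gives $t_k\ge E_k/(2\kappa)$, which proves the first claim. The hybrid is covered by Theorem 5.

Consider DY or HS, and suppose that $E_m>E_0/100$ and $\eta(m+1)\le1/10$. By Lemma 2 and (18), for $k\le m$,

$$|1-\lambda_k|\le57\eta a_k\sqrt{\kappa r_{k-1}}\le1.$$

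Assume $I_j\le36$ for $j<k$, and put $S_k=\sum_{j\le k}a_j^2$. Summing (13) gives

$$S_k\lesssim1+\eta(\sqrt\kappa+\sqrt{m+1})\sqrt{S_k},$$

so $S_k\lesssim1$. By (14), $I_j\le\max\{I_{j-1},0\}+C(|1-\lambda_j|+\eta a_j)$. Therefore $I_k\lesssim\eta\sqrt\kappa+\sqrt\eta$, which is at most $36$ for small $c$.

The induction closes, and (17) gives $m+1\le C'\sqrt\kappa$ with $C'$ absolute. For small $c$, the value $m=\lfloor C'\sqrt\kappa\rfloor$ satisfies $\eta(m+1)\le1/10$. For this $m$ we must therefore have $E_m\le E_0/100$. □

## 4. Worst-Case Examples

Throughout this section,

$$C_0\,\kappa^{-1/2}\log\kappa\le\eta\le1/4,\tag{20}$$

where $C_0$ is a sufficiently large absolute constant. This forces $\kappa$ to be large. The symbol $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in $\kappa$, $\eta$ and $k$. Coordinate vectors are denoted by $e_0,e_1,\dots$.

### 4.1. The DY method

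We use the classical tridiagonal obstruction [14] to delay the method. Meanwhile, the preconditioning errors increase an angular momentum in two extra coordinates.

**Theorem 7.** *Under (20), $T_{\rm DY}\ge\exp(\eta\sqrt\kappa/100)$. An example exists in dimension $\lceil\sqrt\kappa\rceil+2$.*

*Proof.* Put $q=\lceil\sqrt\kappa\rceil$ and $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $W$ be the shift $e_j\mapsto e_{j+1}$ on $\mathbb R^q$, with $We_{q-1}=0$, and set

$$B=(1+\rho)^{-2}(I-\rho W)(I-\rho W)^T,\qquad A=B\oplus I_2.$$

The spectrum of $A$ lies in $[1/\kappa,1]$. Write $x=(x',x'')$ according to the two blocks, and start from $x_0=(B^{-1}e_0,0)$. Then

$$(x_0')_j=\sqrt\kappa\,\rho^j\big(1-\rho^{2(q-j)}\big),\qquad E_0\le\sqrt\kappa.\tag{21}$$

Take $z_k=g_k+\|g_k\|^2v_k$, where $v_k$ lies in the second block, is orthogonal to $x_k''$ and has norm $\eta/\|g_k\|$. This satisfies (5). For $k\ge1$, orient $v_k$ so that $L_k=\det(x_k'',p_k'')$ increases. By (7),

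$$\det(x_k'',p_{k-1}'')=L_{k-1},\qquad L_k=L_{k-1}+\eta\|x_k''\|/\|g_k\|.\tag{22}$$

Put $\gamma_k=\sqrt{t_{k-1}}/\|g_k\|$ and $D_k=\sum_{j=1}^k\log(1+\gamma_j)$. Since $\|p_{k-1}''\|^2\le1/t_{k-1}$, (22) gives

$$L_k\ge(1+\eta\gamma_k)L_{k-1}\ge(1+\gamma_k)^\eta L_{k-1}.$$

At the first step, $t_0\ge1/2$, $\|x_1''\|=\eta t_0$ and $t_0/5\le\|g_1\|\le1+\sqrt{t_0}$. The lower bound on $\|g_1\|$ comes from its $e_1$ component. Thus $L_1\ge\eta^2/4$ and $\gamma_1\le8$, so that

$$L_k\ge\tfrac18\eta^2e^{\eta D_k}\qquad(k\ge1).\tag{23}$$

In particular, the method never terminates.

We next show that $D_k$ limits propagation in the first block. Let $|w|_*=\sum_j2^j|w_j|$, so that $|Bw|_*\le2|w|_*$. Put

$$P_k=|p_k'|_*,\qquad G_k=\frac{|g_k'|_*}{\|g_k\|\sqrt{t_{k-1}}}.$$

By (8), and by the triangle inequality for (7) in the $A$-norm,

$$\|g_k\|/\|g_{k+1}\|\le1+\gamma_{k+1},\qquad\sqrt{t_{k-1}/t_k}\le1+2\gamma_k.$$

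Hence

$$P_k\le P_{k-1}+\gamma_kG_k,\qquad G_{k+1}\le(1+\gamma_{k+1})(1+2\gamma_k)G_k+2\gamma_{k+1}P_k.$$

From index $k$ to $k+1$, the maximum of $P$ and $G$ therefore grows by a factor of at most $(1+\gamma_k)^2(1+\gamma_{k+1})^4$. Since $P_0=1$ and $G_1\le30$, we get $P_k\le30e^{6D_k}$. It follows that

$$|x_{k+1}'-x_0'|_*\le30E_0e^{6D_k}.$$

Suppose that $D_k\le\sqrt\kappa/100$. Then each coordinate with $\sqrt\kappa/8\le j\le\sqrt\kappa/4$ has changed by $o(1)$. By (21), it is still at least $\sqrt\kappa/2$. There are at least $\sqrt\kappa/9$ such coordinates, so

$$E_{k+1}\ge\|x_{k+1}\|^2/\kappa\ge E_0/36.$$

If $D_k$ never exceeds $\sqrt\kappa/100$, the target is never reached. Otherwise let $k_*$ be the first index at which it does. Then $E_{k_*}\ge E_0/36$. For $k\ge k_*$, (23) gives

$$\sqrt{E_k/t_k}\ge\|x_k''\|\|p_k''\|\ge L_k\ge L:=\tfrac18\eta^2e^{\eta\sqrt\kappa/100}.$$

Thus $E_{k+1}\ge(1-L^{-2})E_k$, and at least $L^2/2$ further iterations are needed. By (20), $L^2/2\ge\exp(\eta\sqrt\kappa/100)$. □

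### 4.2. Lifting a planar motion to a conjugate gradient run

For the other two methods we prescribe a slow planar motion, and add coordinates that make it an exact run. Put

$$h=\frac2{\sqrt\kappa},\quad N=\lceil C_1/\eta\rceil,\quad n_k=\min\{k+1,N\},\quad k_0=\lceil4N\log N\rceil,\quad\Lambda=\operatorname{diag}(1,4).$$

The large constant $C_1$ is fixed before $C_0$, and the constants implied in (24)–(32) depend on neither. By (20), $h^2N^2\log N=o(1)$.

Given vectors $Y_k\in\mathbb R^2$ and scalars $m_k$, write

$$V_k=Y_k-Y_{k+1},\quad V_{-1}=0,\quad b_k=2Y_{k+2}^T(Y_k-Y_{k+2}),\quad\bar m_k=\tfrac12(m_k+m_{k+1}).$$

**Lemma 8.** *Suppose that $m_k=1-1/n_k$ for $k\le k_0$, and that for $k\le K+1$*

$$\|Y_k\|\asymp1,\qquad\|V_k\|\lesssim h,\qquad\|V_k-V_{k-1}\|\lesssim h^2,\tag{24}$$

$$|1-m_k|\lesssim1/n_k,\qquad\|V_k-m_kV_{k-1}-h^2\Lambda Y_k\|\lesssim h^2/n_k,\tag{25}$$

$$b_k>0,\qquad|\log(b_k/b_{k-1})|\lesssim1/n_k\ \ (k\ge1),\qquad b_k\lesssim h^2n_k\ \ (k<N).\tag{26}$$

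*Then there are a matrix $A$ with spectrum in $[1/\kappa,1]$ and points $x_0,\dots,x_K$ such that, for $k<K$ and with $s_{-1}=0$,*

$$g_{k+1}^Ts_k=0,\qquad s_k^TAs_{k-1}=0,\qquad\|s_k-\bar m_ks_{k-1}+4g_k\|\lesssim\|g_k\|/N.\tag{27}$$

*Moreover, $E_0=4\|Y_0\|^2+o(1)$ and $E_K\ge\|Y_K+Y_{K+1}\|^2$.*

*Proof.* The matrix has four diagonal blocks. We describe the first three through $X_k=A^{1/2}x_k$ and $Z_k=X_{k+1}-X_k$. Then $g_{k+1}^Ts_k=X_{k+1}^TZ_k$ and $s_k^TAs_{k-1}=Z_k^TZ_{k-1}$. We call $s_k-\bar m_ks_{k-1}+4g_k$ the residual.

*Blocks 1 and 2.* Take $A_1=h^2\Lambda/4$ and $A_2=I_2$, with

$$X_k^{(1)}=Y_k+Y_{k+1},\qquad X_k^{(2)}=(-1)^kV_k.$$

Their steps are $-(V_k+V_{k+1})$ and $(-1)^{k+1}(V_k+V_{k+1})$. Their contributions to $Z_k^TZ_{k-1}$ therefore cancel, and their contributions to $X_{k+1}^TZ_k$ add up to $-b_k$.

For $k\ge1$, add (25) at $k$ and $k+1$, and use

$$m_kV_{k-1}+m_{k+1}V_k=\bar m_k(V_{k-1}+V_k)+\tfrac12(m_{k+1}-m_k)(V_k-V_{k-1}).$$

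Since $\|A_1^{-1/2}\|=2/h$, the residual of block 1 is $O(h/n_k)$. That of block 2 is $O(h^2+h/n_k)=O(h/n_k)$ by (24). Both bounds also hold at $k=0$, because $\|V_0\|+\|V_1\|\lesssim h^2$.

*Block 3.* Take $A_3=I_2/2$ and identify $\mathbb R^2$ with $\mathbb C$. Let $c_{-2}=c_{-1}=\sqrt{b_0/2}$, and define $c_k>0$ by $c_k(c_k+c_{k-2})=b_k$. Put

$$X_k^{(3)}=i^{k-1}c_{k-1}+i^{k-2}c_{k-2},\qquad\text{so that}\quad Z_k^{(3)}=i^k(c_k+c_{k-2}).$$

Consecutive steps are orthogonal, and the contribution to $X_{k+1}^TZ_k$ is $+b_k$.

Write $c_k=\sqrt{b_k/2}\,e^{\xi_k}$ and $\phi_k=\frac12\log(b_k/b_{k-1})$, with $b_{-2}=b_{-1}=b_0$. Then

$$\xi_k=\psi(\xi_{k-2}-\phi_k-\phi_{k-1}),\qquad\text{where }e^{\psi(w)}\big(e^{\psi(w)}+e^w\big)=2.\tag{28}$$

We have $\psi(0)=0$, $\psi\le\log\sqrt2$ and $\psi'(w)=-e^w/(2e^{\psi(w)}+e^w)$. The arguments in (28) lie in a half-line $w\le C$, on which $|\psi'|$ is bounded by a constant less than $1$. Iterating (28) and using $n_k\le(2j+1)n_{k-2j}$ gives $|\xi_k|\lesssim1/n_k$.

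For $k\ge1$, the residual of this block is $\sqrt2$ times

$$i^k(c_k-c_{k-2})+i^{k-1}\big(2c_{k-1}-\bar m_k(c_{k-1}+c_{k-3})\big).$$

Hence it is $O(\sqrt{b_k}/n_k)$. This bound is immediate at $k=0$.

*Block 4.* Put $m_k^\circ=1-\frac12(1/n_k+1/n_{k+1})$. On $\mathbb R^{K+1}$, define $We_{k-1}=\sqrt{m_k^\circ}\,e_k$ for $1\le k\le K$, and $We_K=0$. Let $A_4=\frac14(I-W)(I-W)^T$. Since $\|W\|\le1-1/(2N)$, its spectrum lies in $[1/(16N^2),1]\subset[1/\kappa,1]$.

Prescribe the gradients $g_k^{(4)}=H_ke_k$, where $H_0=Nh$ and $H_k^2=m_k^\circ H_{k-1}^2$. Then

$$s_k^{(4)}=-4H_k(I-W^T)^{-1}e_k=m_k^\circ s_{k-1}^{(4)}-4g_k^{(4)}.$$

This step lies in the span of $e_0,\dots,e_k$, so the block contributes nothing to either equality in (27). Its residual is zero for $k<k_0$. For $k\ge k_0$ the residual is

$$O\big(\|s_{k-1}^{(4)}\|/N\big)=O(H_{k-1})=O(h/N),$$

because $H_k\le Nhe^{-k/(2N)}$.

For $k<N$ we have $H_k^2\asymp N^2h^2/n_k$, and afterwards $H_k^2$ decreases by the factor $1-1/N$ at each step. The contribution of this block to $E_0$ is thus $4\sum_kH_k^2\lesssim h^2N^2\log N=o(1)$.

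*Assembly.* The two equalities in (27) hold. The total residual is $O((h+\sqrt{b_k})/n_k)$, while $\|g_k\|\gtrsim h+\sqrt{b_k}+H_k$. This proves the inequality in (27) for $k\ge N$. For $k<N$, (26) bounds the residual by $O(h/\sqrt{n_k})=O(H_k/N)$. Finally, blocks 2 and 3 contribute $O(h^2)$ to $E_0$, and block 1 gives the stated values. □

For these points, choose

$$z_k=-\tfrac14(s_k-\omega_ks_{k-1})\tag{29}$$

with any scalars $\omega_k$. The HS direction is the unique vector $-z_k+\beta d_{k-1}$ that is conjugate to $d_{k-1}$. By (27) and induction, HS generates $d_k=s_k/4$ and the points $x_k$. Since $g_k^Tz_k=t_k/4$, along this run

$$\beta_k^{\rm HS}=\omega_k,\qquad\beta_k^{\rm DY}=t_k/t_{k-1}.\tag{30}$$

For $\omega_k=\bar m_k$ and large $C_1$, (27) shows that (5) holds.

Both applications start with the following scalar motion.

**Lemma 9.** *Let $\nu\in\{1,4\}$, $Y_0>0$, $V_k=(1-1/n_k)V_{k-1}+\nu h^2Y_k$ and $Y_{k+1}=Y_k-V_k$. Then $Y_k>0$ and*

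$$\frac{n_k}2\le\frac{V_k}{\nu h^2Y_k}\le2n_k\quad(k\ge0),\qquad-o(1)\le n_k\log\frac{V_k}{V_{k-1}}\le1+o(1)\quad(k\ge1).\tag{31}$$

*Proof.* The ratios $\chi_k=V_k/(\nu h^2Y_k)$ satisfy $\chi_0=1$ and

$$\chi_k=1+\frac{(1-1/n_k)\chi_{k-1}}{1-\nu h^2\chi_{k-1}}.$$

Since $hN=o(1)$, induction gives $\chi_k\le2n_k$, and hence $Y_{k+1}/Y_k=1-O(h^2N)=1-o(1)/N$.

The right side increases with $n_k$ and $\chi_{k-1}$, so $\chi_k$ is nondecreasing. Induction also gives $\chi_k\ge(k+2)/2$ for $k<N$. Therefore $\chi_{k-1}\ge n_k/2$ for all $k\ge1$, and

$$1\le\chi_k/\chi_{k-1}\le1+1/n_k+O(h^2N).$$

These estimates prove (31). □

### 4.3. The hybrid method

**Theorem 10.** *Under (20), $T_{\rm HSDY}\gtrsim\eta\kappa$. If also $\eta\le c\kappa^{-1/4}$ for a sufficiently small absolute constant $c$, then $T_{\rm HSDY}\asymp\eta\kappa$.*

*Proof.* The upper bound is Theorem 5.

For the lower bound, use Lemma 9 with $\nu=1$ and $Y_0=1$ in the first coordinate, and zero in the second. Let $m_k=1-1/n_k$ for all $k$, and let $K=\lfloor1/(4h^2N)\rfloor-5$. Then $\|Y_k\|\ge1/2$ for $k\le K+3$, and (31) gives (24)–(26). It also gives

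$$-o(1)\le n_k\phi_k\le\tfrac12+o(1).\tag{32}$$

Lemma 8 yields points with $E_0=4+o(1)$ and $E_K\ge1$, where $K\gtrsim\eta\kappa$.

Take $\omega_k=\min\{\bar m_k,t_k/t_{k-1}\}$ in (29). By (30), the hybrid then agrees with HS. It remains to verify (5). The four blocks give

$$t_k=4H_k^2+2\|V_k+V_{k+1}\|^2+\sigma_k^2,\qquad\sigma_k=c_k+c_{k-2}=\sqrt{2b_k}\,e^{-\xi_k}.\tag{33}$$

We claim that each term is at least $\bar m_k$ times its predecessor once $k$ exceeds an absolute constant. Equality holds for the first term. For the second, the claim follows from (31) and $1-\bar m_k\ge0.75/n_k$.

For the third term, put $\Delta_k=n_k|\xi_k-\xi_{k-1}|$, which is bounded. Subtract (28) at consecutive indices, and use $\psi'(0)=-1/3$ and (32). Once $n_k$ exceeds an absolute constant,

$$\Delta_k\le0.34\big(1.01\Delta_{k-2}+n_k|\phi_k-\phi_{k-2}|\big)\le0.35\Delta_{k-2}+0.18.$$

So for large $C_1$ there is an absolute constant $k_1$ with $\Delta_k\le0.3$ for $k\ge k_1$. Then

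$$\log(\sigma_k^2/\sigma_{k-1}^2)=2\phi_k-2(\xi_k-\xi_{k-1})\ge-0.7/n_k\ge\log\bar m_k.$$

This proves the claim, so $\omega_k=\bar m_k$ for $k\ge k_1$.

For $1\le k<k_1$, we have $t_k=4H_k^2+O(h^2)$ with $H_k\asymp Nh$. Hence $\omega_k=\bar m_k+O(N^{-2})$. In this range $\|s_{k-1}\|\lesssim Nh\lesssim\|g_k\|$ by (27). Thus $\|z_k-g_k\|\lesssim\|g_k\|/N$ for every $k<K$, and (5) holds for large $C_1$. □

### 4.4. The HS method

Without the truncation (4), the planar motion can be steered onto an almost circular orbit. On that orbit $f$ decreases only at the rate of steepest descent.

**Theorem 11.** *Under (20), $T_{\rm HS}\asymp\kappa$.*

*Proof.* The upper bound is in Theorem 6. For the lower bound we construct an auxiliary sequence $\hat Y_k$, with differences $\hat V_k=\hat Y_k-\hat Y_{k+1}$.

*Step 1: initial motion.* Start at $\hat Y_0=(\sqrt2,1)$ and use Lemma 9 for $k\le k_0$, with $\nu=1$ and $\nu=4$ in the two coordinates. Since $k_0h^2N=o(1)$, we have $\hat Y_{k_0}=(\sqrt2,1)+o(1)$. Both coordinates of $\hat V_{k_0}$ are positive and of order $h^2N$.

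Let $X(\tau)$ solve $\ddot X=-\Lambda X$ on $[0,\pi/4]$, with $X(0)=\hat Y_{k_0}$ and $X(h)=\hat Y_{k_0+1}$. Then

$$X(\tau)=\big((\sqrt2+o(1))\cos(\tau+\varphi_1),\ (1+o(1))\cos(2\tau+\varphi_2)\big),$$

where the phases $\varphi_1,\varphi_2$ are positive and of order $hN$. Consequently $\Pi:=-X^T\dot X\gtrsim hN$ and $|\dot\Pi|\lesssim1$ on this interval. At $\tau=\pi/4$ we have $X=(1,0)+o(1)$ and $\dot X=(-1,-2)+o(1)$.

*Step 2: a spiral.* Let $\mathbf n(\alpha),\mathbf t(\alpha)$, $\alpha\ge0$, be a rotating orthonormal frame with $\mathbf n'=\mathbf t$ and $\mathbf t'=-\mathbf n$. Choose $\mathbf t(0)=\dot X/\|\dot X\|$ at $\tau=\pi/4$, and $\mathbf n(0)=(2,-1)/\sqrt5+o(1)$. Continue the curve as

$$X=P\mathbf n+P'\mathbf t,\qquad P(\alpha)=P_\infty+P_1e^{-\vartheta\alpha}.$$

Then $dX/d\alpha=(P+P'')\mathbf t$. Determine the three constants by the following conditions at the junction:

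$$P=X^T\mathbf n,\qquad P'=X^T\mathbf t,\qquad P+P''=\frac{\|\dot X\|^2}{\mathbf n^T\Lambda X}.$$

Up to $o(1)$, the right sides are $2/\sqrt5$, $-1/\sqrt5$ and $5\sqrt5/2$. Up to $o(1)$, this gives

$$\vartheta=\frac{21}2,\qquad P_1=\frac2{21\sqrt5},\qquad P_\infty=\frac{40}{21\sqrt5}>0.85.$$

Since $\mathbf n^T\Lambda\mathbf n\ge1$ and $|\mathbf n^T\Lambda\mathbf t|\le3/2$, for all $\alpha\ge0$ we have

$$F:=\mathbf n^T\Lambda X\ge P_\infty-\tfrac32|P'|>0.1.$$

Traverse the spiral with speed $U=\sqrt{(P+P'')F}$. This speed is continuous at the junction, is of order one and has a bounded derivative. The normal acceleration is $-F\mathbf n$. Therefore, for almost every $\tau\ge0$,

$$\ddot X+\Gamma(\tau)\dot X+\Lambda X=0,\qquad|\Gamma|\lesssim1.\tag{34}$$

On the spiral, $\Pi=-P'U>0$ and $|\dot\Pi|\lesssim\Pi$. Along the whole curve we thus have

$$\Pi>0,\qquad|\dot\Pi|\lesssim\Pi/(hN),\qquad\|X\|\ge0.8,\qquad\|X\|+\|\dot X\|+\|\ddot X\|\lesssim1.\tag{35}$$

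*Step 3: sampling.* Put $\hat Y_{k_0+j}=X(jh)$. For $k>k_0$ and $\tau=(k-k_0)h$, define

$$m_k=1-\frac1h\int_{-h}^h(h-|w|)\,\Gamma(\tau+w)\,dw=1+O(h).$$

The integral formula for a second difference, together with (34), gives

$$\hat V_k-m_k\hat V_{k-1}-h^2\Lambda\hat Y_k=O(h^3).$$

With Lemma 9, this shows that $\hat Y_k$ satisfies (24) and (25) for all $k$.

Let $w_k=\|\hat Y_k\|^2-\|\hat Y_{k+1}\|^2$. By (31) and (35), $w_k>0$ and $|\log(w_k/w_{k-1})|\lesssim1/n_k$. Also $w_k\lesssim h^2n_k$ for $k<N$.

*Step 4: a slow contraction.*  Put $Y_k=\zeta^k\hat Y_k$, where $\zeta=1-C_2h^2$ and $C_2$ is a large absolute constant. Let $K=\lfloor1/(20C_2h^2)\rfloor$, so that $\zeta^{K+3}\ge0.9$. Since $V_k=\zeta^k(\hat V_k+C_2h^2\hat Y_{k+1})$, conditions (24) and (25) persist. Moreover,

$$b_k=\zeta^{2k+2}(w_k+w_{k+1}+R_k),\qquad R_k=2(1-\zeta^2)\|\hat Y_{k+2}\|^2-\|\hat Y_k-\hat Y_{k+2}\|^2.$$

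For large $C_2$, (24) gives $R_k\asymp h^2$ and $|R_k-R_{k-1}|\lesssim h^3$. Hence (26) holds as well.

Lemma 8 and (29), with $\omega_k=\bar m_k$, now give an HS run satisfying (5) with $E_0=12+o(1)$ and $E_K>1$. Since $K\gtrsim\kappa$, the theorem follows. □

## 5. Conclusion

On quadratics with exact line search, the DY, HS and hybrid methods all gain one digit in $O(\sqrt\kappa)$ iterations while the preconditioner varies by at most $c/\sqrt\kappa$. This threshold is sharp up to a factor $\log\kappa$. Beyond it, the worst case of DY grows exponentially in $\eta\sqrt\kappa$, and that of HS has the order of steepest descent. The hybrid needs $\Theta(\eta\kappa)$ iterations as long as $\eta\le c\kappa^{-1/4}$. If $\eta$ is known, the damped hybrid satisfies (19) for every $\eta\le1/4$.

The lower bounds concern these three unrestarted recurrences, in dimensions that grow with $\kappa$. We have not determined the exact orders inside the logarithmic window, nor that of the undamped hybrid for $\eta\gg\kappa^{-1/4}$.
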